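# Round-Optimal Distributed Detection of Clusters of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed graph clustering, the nodes of a network have to discover its clusters by talking to their neighbours. Manghiuc (SIROCCO 2021) showed that each of the $k$ clusters of a regular network can be recovered, whatever its size, if the gap $\Upsilon=\lambda_{k+1}/\rho(k)$ is $\omega(k^4\log^3 n)$. That algorithm takes $O(\log n/\lambda_{k+1})$ rounds and sends messages of up to $n$ words.

We show that the round complexity of the problem is $\Theta(\log n/\sqrt{\lambda_{k+1}})$. For any fixed $\gamma>0$ and $\Upsilon\ge Ck^{\gamma}$, our algorithm attains this bound with messages of $O(\log n)$ *bits*, for arbitrary degrees. It misclassifies an $O(1/\Upsilon)$ fraction of the volume of every cluster, which is also optimal. A constant gap suffices if the number of rounds is multiplied by $O(\log^2 k)$. With unbounded messages, a constant gap suffices for a deterministic algorithm with the optimal number of rounds.

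**Keywords:** Distributed computing · Graph clustering · Round complexity

## 1 Introduction

Many networks consist of well-connected parts with few edges between them, and finding these parts is a basic task in network analysis and unsupervised learning. When no single machine holds the network, the task falls to the nodes themselves. The known algorithms for this setting run a diffusion until it has mixed inside the clusters [1,2,11,18]. We ask how much time and communication are really needed.

The network is a simple unweighted graph $G=(V,E)$ with $n$ nodes, $m$ edges and no isolated node. Nodes have distinct identifiers of $O(\log n)$ bits, and local computation is free. Time proceeds in synchronous rounds, in each of which a node may broadcast one message to its neighbours. This is the model of [11], except that our main algorithm restricts messages to $O(\log n)$ bits.

Every node outputs a label. We want each cluster to have a label of its own, held by almost all of its nodes and by few others. We measure the number of rounds, the error on each cluster, and the message complexity. The latter is the total number of words of $O(\log n)$ bits sent, counting a broadcast once for every edge it crosses.

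**Structure of Clusters.** For $S\subseteq V$, let $\mathrm{vol}(S)$ be the sum of the degrees $d_u$ over $S$, let $\partial S$ be the set of edges leaving $S$, and let $\phi(S)\triangleq|\partial S|/\mathrm{vol}(S)$. Write $0=\lambda_1\le\dots\le\lambda_n\le2$ for the eigenvalues of the normalised Laplacian. Following [14], define

$$\rho(k)\triangleq\min_{\text{partitions }S_1,\dots,S_k}\ \max_j\phi(S_j),\qquad \Upsilon\triangleq\frac{\lambda_{k+1}}{\rho(k)},$$

and call the clusters of a minimising partition *optimal*.

We say that $G$ is *$(\lambda,\varepsilon)$-clustered* by a partition $S_1,\dots,S_k$ if

$$\lambda_{k+1}\ge\lambda\qquad\text{and}\qquad\phi(S_j)\le\varepsilon\lambda\ \text{ for all }j.$$

An optimal partition has this property with $\lambda=\min\{1,\lambda_{k+1}\}$ and $\varepsilon=2/\Upsilon$. Positive eigenvalues are at least $n^{-3}$ [5], so we always take $n^{-3}\le\lambda\le1$.

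**Our Result.** The main theorem of Manghiuc [11] concerns regular graphs with $\Upsilon=\omega(k^4\log^3n)$. It gives clusters of size at most $\log n$ a common label, and with probability $0.9$ it labels all but $o(|S_j|)$ nodes of every other cluster $S_j$ correctly. It uses $O(\log n/\lambda_{k+1})$ rounds and $\widetilde O(n^2/\lambda_{k+1})$ words. We prove the following.

**Theorem 1 (Main Result).** *There is an absolute constant $C$ with the following property. Let $1\le r\le n$ and $k\le N\le n^2$ be integers, and let $G$ be $(\lambda,\varepsilon)$-clustered by $S_1,\dots,S_k$ with $\varepsilon=1/(CN^{1/r})$. There is a randomised algorithm that, given $n,\lambda,N,r$, runs for $O(r^2\log n/\sqrt\lambda)$ rounds with messages of $O(\log n)$ bits, such that:*

1. *With probability at least $1-k/N$ there are distinct labels $\ell_1,\dots,\ell_k$ such that, for every $j$, the set $A_j$ of nodes with label $\ell_j$ satisfies*
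$$\mathrm{vol}(A_j\triangle S_j)=O\left(|\partial S_j|/\lambda\right).\tag{1}$$
*The label $\ell_j$ is the identifier of a node of $A_j$.*
2. *The message complexity is $O(r^2m\log n/\sqrt\lambda)$.*

For regular graphs we can first sample a subgraph and communicate only along its edges, as is done in [11,18].

**Corollary 2.** *Fix $\gamma>0$. Let $G$ be $d$-regular with optimal clusters $S_1,\dots,S_k$ and $\Upsilon\ge C'k^\gamma$, for a large constant $C'$. Given $n$, $k$ and $\lambda_{k+1}$, the following is achieved with probability at least $0.9$, in $O(\log n/\sqrt{\lambda_{k+1}})$ rounds with messages of $O(\log n)$ bits:*

1. *$|A_j\triangle S_j|=O(|S_j|/\Upsilon)$ for all $j$. In particular, $A_j=S_j$ whenever $|S_j|$ is at most a small constant times $\Upsilon$.*
2. *The message complexity is $\widetilde O\big(n\min\{d,1/\lambda_{k+1}\}/\sqrt{\lambda_{k+1}}\big)$.*

The two results compare as follows.

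| | [11] | Corollary 2 |
|---|---|---|
| Gap $\Upsilon$ | $\omega(k^4\log^3n)$ | $C'k^\gamma$ |
| Rounds | $O(\log n/\lambda_{k+1})$ | $O(\log n/\sqrt{\lambda_{k+1}})$ |
| Words per message | up to $n$ | $O(1)$ |
| Total words | $\widetilde O(n^2/\lambda_{k+1})$ | $\widetilde O(\min\{n/\lambda_{k+1}^{3/2},\,n^{3/2}/\lambda_{k+1}\})$ |
| Error on $S_j$ | $o(\lvert S_j\rvert)$ | $O(\lvert S_j\rvert/\Upsilon)$ |
| No error up to size | $\log n$ | $\Omega(\Upsilon)$ |

With $N=10k$ and $r=\lceil\log_2N\rceil$, Theorem 1 needs only a constant gap and takes $O(\log^2(2k)\log n/\sqrt\lambda)$ rounds. With $N=n^2$ and $r=\lceil\log_2N\rceil$, it needs no knowledge of $k$ and succeeds with probability $1-1/n$.

We do not know whether the factor $\log^2(2k)$ can be removed for small messages. For unbounded messages it can, and each cluster is then found in a time that depends on its own volume.

**Theorem 3.** *Let $G$ be $(\lambda,1/C)$-clustered by $S_1,\dots,S_k$. There is a deterministic algorithm with unbounded messages, given only $\lambda$, in which every node outputs at most one label, and there are distinct labels $\ell_1,\dots,\ell_k$ with the following property. From round $O(\log(2\,\mathrm{vol}(S_j))/\sqrt\lambda)$ onwards, the set $A_j$ of nodes that have output $\ell_j$ satisfies (1).*

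The next theorem shows that these round bounds cannot be improved, and neither can the error bound.

**Theorem 4.**

1. *Let $k\ge2$, $\ell\ge1$ and $s=(6\ell+1)h$, where $h=6\cdot2^i$ exceeds an absolute constant. There is a connected $3$-regular graph with $k$ optimal clusters of size $s$, with $\lambda_{k+1}=\Theta(\ell^{-2})$ and $\Upsilon=\Theta(s/\ell^2)$, for which the following holds. Any algorithm that, with probability $0.9$, gives $90\%$ of each cluster a common label, different for different clusters, needs $\Omega(\log h/\sqrt{\lambda_{k+1}})$ rounds. This holds even with unbounded messages and shared randomness.*
2. *There are graphs of bounded degree with $k=2$ and arbitrarily large $\Upsilon$ on which every labelling has error $\Omega(|\partial S_j|/\lambda_3)=\Omega(\mathrm{vol}(S_j)/\Upsilon)$ on a cluster $S_j$ of some optimal partition.*

For $h\ge(k\ell)^5$ the first bound is $\Omega(\log n/\sqrt{\lambda_{k+1}})$, and the graphs satisfy the assumptions of [11].

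**Related Work.** The closest work is [11], which builds on the algorithm of Sun and Zanetti [18] for balanced clusters. Becchetti et al. [1,2] analyse averaging dynamics on more restricted classes of graphs. Maus and de Vos [13] estimate eigenvalues and conductance values with small messages. Distributed expander decompositions [4] bound the total number of edges cut, which gives no guarantee for an individual cluster.

In the centralised setting, Peng et al. [14] analyse spectral clustering in terms of $\Upsilon$, and Macgregor and Sun [10] show that a constant gap suffices for almost balanced clusters. Sinop [17] handles a constant gap and arbitrary sizes in polynomial time; like that work, we compare subspaces in the spectral norm. Kapralov and Kochetkova [7] answer same-cluster queries in sublinear time, for clusters of arbitrary size in a regular graph whose remaining part is arbitrary. Their exceptional set is an $O((\epsilon/\varphi^2)^{1/50})$ fraction of each cluster, where $\epsilon$ and $\varphi$ are the outer and inner conductance. These works do not address round complexity.

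Several of our tools come from elsewhere. Embedding a graph by filtering random vectors appears in [19], and polynomial filters that are flat near zero are used in [8]. Gluch et al. [6] recover clusters in stages, and [7] erases nodes that disturb the statistics of other clusters. We also use the graph Ginzburg–Landau energy [3], harmonic extension of labels [21], polynomial bounds on distances [5], and differential quantisation of accelerated methods [9,15]. Our main new tool is a *certificate* for a cluster: a function that can be computed and checked quickly, and whose errors do not add up over different clusters.

**Notation.** For $f,g:V\to\mathbb R$ let $\langle f,g\rangle\triangleq\sum_ud_uf(u)g(u)$, with norm $\|\cdot\|$. The operator

$$Lf(u)\triangleq f(u)-\frac1{d_u}\sum_{v\sim u}f(v)$$

is self-adjoint for this inner product and has eigenvalues $\lambda_1,\dots,\lambda_n$. For $U\subseteq V$, the operator $L_Uf\triangleq\mathbf 1_U\cdot Lf$ acts on functions supported on $U$. We put $\mu\triangleq\lambda/8$, $s_j\triangleq\mathrm{vol}(S_j)$, $x_+\triangleq\max\{x,0\}$ and

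$$\mathcal E(f)\triangleq\langle f,Lf\rangle=\sum_{\{u,v\}\in E}(f(u)-f(v))^2,$$

$$\|f\|_*^2\triangleq\mathcal E(f)+\mu\|f\|^2,\qquad D_j(f)\triangleq\mathcal E(f)+\mu\|f-\mathbf 1_{S_j}\|^2 .$$

For vector-valued functions these quantities are summed over the coordinates. For a vector $x$, we write $|x|$ for its Euclidean norm and $\hat x\triangleq x/|x|$. Note that $|\hat x-\hat y|\le2|x-y|/\max\{|x|,|y|\}$.

We first fix a small constant $c>0$, and then large constants $C$ and $C_0$. Constants hidden in bounds on volumes, norms and probabilities do not depend on these. The algorithm uses $n$ only as an upper bound on $|V|$, so we may assume that $n$ is large.

## 2 Algorithm Description

The algorithm maintains a set $U$ of *unclaimed* nodes, initially $V$. It repeats three phases, called Filtering, Election and Certification. Each iteration claims almost all of the volume of most remaining clusters. A final Expansion phase labels the nodes left over. The parameters are

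$$q\triangleq16r+1,\qquad\eta\triangleq\frac{N^{-1/(8r)}}{24},\qquad\theta\triangleq\sqrt{\mu/6},\qquad\beta\triangleq\frac{1-\theta}{1+\theta},$$

$$T\triangleq\lceil C_0\log n/\sqrt\lambda\,\rceil\le n^2,\qquad\zeta\triangleq n^{-10},\qquad\xi\triangleq n^{-100}.$$

Unless stated otherwise, *rounding* is to a multiple of $\xi$.

**Filtering Phase:** Each node draws a Gaussian vector $\Gamma(u)\sim\mathcal N(0,I_q/d_u)$. The nodes of $U$ then apply $p(L_U)$, where $p$ is the polynomial of Lemma 9, which has degree at most $T$ and approximates a step function. Write $p(x)=\sum_{t\le T}a_tC_t(1-x)$, where $C_t$ is the $t$-th Chebyshev polynomial.

> **Algorithm 1.** `Filter`$(U)$
>
> 1. Let $X_0$ be $\Gamma\mathbf 1_U$, with coordinates truncated to $[-n,n]$ and rounded.
> 2. Compute $X_1=(I-L_U)X_0$ and $X_{t+1}=2(I-L_U)X_t-X_{t-1}$ for $t<T$, rounding after every step.
> 3. **Return** $X=\sum_ta_tX_t$, rounded.

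We will see that $X$ is nearly constant on most clusters. It need not be so on all of them, because a cluster can be disturbed by many neighbouring clusters at once. This is why we iterate.

**Election Phase:** For $u,v\in U$, say that $u$ *accepts* $v$ if $X(v)\ne0$ and $|X(u)-X(v)|\le\eta|X(v)|$. Each node stores at most one token at a time, so there is no congestion.

> **Algorithm 2.** `Elect`$(U,X)$
>
> 1. Each $v\in U$ with $X(v)\neq0$ draws $d_v$ independent uniform integers from $[1,n^{10}]$. Their minimum is its *rank*, with ties broken by identifiers. It holds the token (rank, identifier, $X(v)$).
> 2. Repeat $T$ times: each node broadcasts the token it holds. Among this token and the received tokens of nodes it accepts, it keeps the one of least rank.
> 3. Each node that still holds its own token grows a breadth-first tree of depth at most $T$ through the nodes holding that token.
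> 4. **Return** the node sets of these trees, called *candidates*.

The candidates are disjoint.

**Certification Phase:** Removing the candidates outright would be unsafe, since many of them could each take a small part of one cluster. Instead, each candidate $B$ tries to solve $(L_B+\mu)f=\mu\sigma(f)$, where

$$\sigma(x)\triangleq\min\{1,(2x-1/2)_+\}.$$

It then applies two tests:

- **(T1)** $(L+\mu)f\le\mu\sigma(f)+\zeta$ at every node.
- **(T2)** The function $g=(f-1/2)_+$ satisfies $\mathcal E(g)<\lambda\|g\|^2/25$.

For $f\ge0$, test (T1) holds automatically wherever $f=0$. We write

$$Z(f)\triangleq\{u:f(u)>1/2\},\qquad H(f)\triangleq\{u:f(u)>1/4\}.$$

> **Algorithm 3.** `Certify`$(B)$, with all functions equal to zero outside $B$
>
> 1. Starting from $x_0=y_0=0$ and with $\psi\equiv1$, compute on $B$, for $t=1,\dots,T$,
> $$x_t=y_{t-1}-\tfrac13\big(L\tilde y_{t-1}+\mu y_{t-1}-\mu\psi(y_{t-1})\big),\qquad y_t=x_t+\beta(x_t-x_{t-1}).$$
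> Here $\tilde y_{t-1}$ is the rounded value of $y_{t-1}$, which is what the nodes broadcast.
> 2. Repeat Line 1 with $\psi=\sigma$, taking as $x_0=y_0$ the previous $x_T$.
> 3. Let $f$ be $x_T$, truncated to $[0,1]$ and rounded. Check (T1) and (T2) by aggregation along the tree of $B$.
> 4. If both hold, *claim* $Z(f)$. Sample a node of $Z(f)$ with probability proportional to its degree, and give its identifier as label to all of $Z(f)$.

**Expansion Phase:** Let $Z=V\setminus U$ be the claimed set. Fix a code $\mathrm{Enc}$ that maps identifiers to $\{0,1\}^b$, where $b=O(\log n)$, with pairwise distance at least $b/4$. Such a code exists by the Gilbert–Varshamov bound. Let $w(u)$ be $\mu$ times the codeword of the label of $u$ if $u\in Z$, and $0$ otherwise. The nodes solve $Mx=w$, where $M\triangleq L+\mu\mathbf 1_Z$.

There are $b$ right-hand sides, so we can afford only $O(1)$ bits per coordinate in each round. Let $R\triangleq1+\theta/2$. For $x\in\mathbb R^b$ put $\mathsf Q(x)=0$ if $|x|\le R^{-T}$. Otherwise, let $\mathsf Q(x)$ be $x$ with every coordinate rounded towards zero to a multiple of the largest power of two not exceeding $|x|/(100\sqrt b)$. Then

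$$|\mathsf Q(x)-x|\le|x|/100+R^{-T}.\tag{2}$$

The absolute values of the $b$ integer multipliers sum to at most $200b$. Written in unary, together with the signs and the exponent, they take $O(\log n)$ bits whenever $|x|\le\mathrm{poly}(n)$.

> **Algorithm 4.** `Expand`$(Z)$
>
> 1. Set $x_0=y_0=\tilde y_{-1}=0$.
> 2. For $t=0,\dots,T-1$, each node $u$ broadcasts $\mathsf Q(y_t(u)-\tilde y_{t-1}(u))$. Adding this to $\tilde y_{t-1}(u)$ gives $\tilde y_t(u)$, known to $u$ and its neighbours. Then
> $$x_{t+1}=y_t-\tfrac13(M\tilde y_t-w),\qquad y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t).$$
> 3. Each $u\notin Z$ takes the label whose codeword is within $\ell_1$-distance $b/10$ of $y_T(u)$, or $\perp$ if there is none. Nodes of $Z$ keep their labels.

**The Main Algorithm:** Repeat the following $2r$ times with fresh randomness: run `Filter` and `Elect`, run `Certify` on all candidates in parallel, and remove the claimed nodes from $U$. Then run `Expand`. A node whose message would exceed the size limit stays silent; this will not happen in a successful run.

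## 3 Analysis of the Algorithm

Subsection 3.1 introduces certificates. Subsections 3.2–3.4 show that an iteration claims only certified sets and leaves few clusters unfound. Subsection 3.5 treats the Expansion phase, and Subsect. 3.6 proves Theorem 1 and Corollary 2.

We use two standard facts. First, if $P,P'$ are orthogonal projections of equal rank and $\|f-P'f\|\le\delta\|f\|$ on the range of $P$, then $\|P-P'\|\le\delta$. Second, functions $f_i$ with disjoint supports satisfy

$$\mathcal E\Big(\sum_if_i\Big)\le2\sum_i\mathcal E(f_i),\tag{3}$$

since an edge meets at most two supports.

### 3.1 Thin Sets and Certificates

**Definition 5.** *A set $W$ is* thin *if $\mathrm{vol}(W\cap S_i)\le s_i/16$ for every $i$.*

All fractions of clusters below are measured by volume.

**Lemma 6.** *The following hold for every $f:V\to\mathbb R$.*

1. *If $W$ is thin, then $4\mu\|f\mathbf 1_W\|^2\le\|f\|_*^2$.*
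2. *Suppose that for each $i$, either $\langle f,\mathbf 1_{S_i}\rangle=0$ or $\mathrm{supp}(f)\cap S_i$ is thin. Then $\mathcal E(f)\ge\lambda\|f\|^2/2$.*
3. *If $f$ passes (T2), then $Z(f)$ contains at least $15/16$ of some cluster.*

*Proof.* Let $Q$ project onto the span of the $\mathbf 1_{S_i}$, and let $P$ project onto the first $k$ eigenvectors of $L$. Every $h$ satisfies $\|h-Ph\|^2\le\mathcal E(h)/\lambda$. On the range of $Q$ we have $\mathcal E(h)\le2\varepsilon\lambda\|h\|^2$ by (3). Hence $\|P-Q\|\le\sqrt{2\varepsilon}$, and

$$\|f-Qf\|\le\sqrt{\mathcal E(f)/\lambda}+\sqrt{2\varepsilon}\,\|f\|.\tag{4}$$

For part 1, $\|(Qf)\mathbf 1_W\|\le\|f\|/4$, so $\|f\mathbf 1_W\|\le(1/4+\sqrt{2\varepsilon})\|f\|+\sqrt{\mathcal E(f)/\lambda}$. Squaring gives $\|f\mathbf 1_W\|^2\le\|f\|^2/4+2\mathcal E(f)/\lambda$, which is the claim.

For the other parts, the Cauchy–Schwarz inequality gives

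$$\|(Qf)\mathbf 1_{S_i}\|^2\le\frac{\mathrm{vol}(\mathrm{supp}(f)\cap S_i)}{s_i}\,\|f\mathbf 1_{S_i}\|^2.\tag{5}$$

In part 2 this yields $\|Qf\|\le\|f\|/4$, and (4) gives $\mathcal E(f)\ge(3/4-\sqrt{2\varepsilon})^2\lambda\|f\|^2\ge\lambda\|f\|^2/2$. In part 3, the nonzero function $g=(f-1/2)_+$ has $\|g-Qg\|\le\|g\|/4$ by (4). So $\|Qg\|^2\ge\frac{15}{16}\|g\|^2$, and we apply (5) to $g$. □

**Definition 7.** *A* subsolution *is a function $f:V\to[0,1]$ that passes (T1). It is a* certificate *for $S_j$ if $Z(f)$ contains at least $15/16$ of $S_j$ and $H(f)\setminus S_j$ is thin.*

Put $b_j\triangleq|\partial S_j|+\zeta\,\mathrm{vol}(V)$. As $\zeta\,\mathrm{vol}(V)\le n^{-8}\le\varepsilon\lambda$, we have $b_j\le2\varepsilon\lambda s_j$. The point of the next lemma is that its bounds do not depend on the number of certificates.

**Lemma 8.** *Fix $j$ and a finite family of certificates. Let $f^+$ be the pointwise maximum of those for $S_j$ and $f^-$ that of the others, an empty maximum being $0$. Then*

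$$\|f^+\mathbf 1_{V\setminus S_j}\|_*^2\le2b_j\qquad\text{and}\qquad\|f^-\mathbf 1_{S_j}\|_*^2\le2b_j .$$

*In particular, $Z(f^+)\setminus S_j$ and $Z(f^-)\cap S_j$ have volume at most $8b_j/\mu$.*

*Proof.* Let $f$ be a subsolution, $S\subseteq V$ and $g=f\mathbf 1_S$. Since $\sigma(f)\le2f\mathbf 1_{H(f)}$,

$$\|g\|_*^2=\langle g,(L+\mu)f\rangle+\sum_{\{u,v\}\in\partial S}f(u)f(v)\le2\mu\|g\mathbf 1_{H(f)}\|^2+\zeta\,\mathrm{vol}(V)+|\partial S|.\tag{6}$$

If $H(f)\cap S$ is thin, Lemma 6 bounds the first term on the right by $\|g\|_*^2/2$, so that

$$\|f\mathbf 1_S\|_*^2\le2\big(|\partial S|+\zeta\,\mathrm{vol}(V)\big).\tag{7}$$

Consequently, if $H(f)\cap S_i$ is thin, its volume is in fact at most $32b_i/\mu\le s_i/32$.

The maximum of two subsolutions $f,f'$ is a subsolution, because $L\max\{f,f'\}\le Lf$ wherever $f\ge f'$. If $H(f)\cap S_i$ and $H(f')\cap S_i$ are thin, each has volume at most $s_i/32$, so their union is thin again. By induction, $H(f^-)\cap S_j$ and $H(f^+)\setminus S_j$ are thin. Now apply (7) with $S=S_j$ and with $S=V\setminus S_j$. □

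### 3.2 Analysis of the Filtering Phase

**Lemma 9.** *For $0<\xi\le1/2$ there is a polynomial $p$ of degree $O(\log(1/\xi)/\sqrt\lambda)$ with $0\le p\le1$ on $[0,2]$, $p\ge1-\xi$ on $[0,\lambda/100]$, and $p\le\xi$ on $[\lambda/2,2]$.*

*Proof.* Let $h=\lceil4/\sqrt\lambda\rceil\le5/\sqrt\lambda$ and $x=1-\cos t$. The Fejér kernel

$$F(x)=\frac1{h^2}\sum_{i,j=1}^h\cos((i-j)t)=\frac{\sin^2(ht/2)}{h^2\sin^2(t/2)}\in[0,1]$$

is a polynomial in $x$ of degree less than $h$. The first expression gives $F\ge1-h^2x$, and the second gives $F\le2/(h^2x)$. So $F\ge3/4$ on $[0,\lambda/100]$ and $F\le1/4$ on $[\lambda/2,2]$. Take $p(x)=\Pr[\mathrm{Bin}(s,F(x))>s/2]$ with $s=\lceil8\ln(1/\xi)\rceil$, and apply Hoeffding's inequality. □

Call the state of the algorithm *sound* if every claimed set is $Z(f)$ for a certificate $f$. Claimed sets are disjoint, so each cluster then has at most one such certificate. Let $\mathcal I$ index the clusters that have none. For $j\notin\mathcal I$, the set $U\cap S_j$ is thin.

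Let $Q_{\mathcal I}$ project onto the span of $\{\mathbf 1_{S_i}\}_{i\in\mathcal I}$. Let $\Pi$ project onto the eigenvectors of $L_U$ with eigenvalue below $\lambda/2$.

**Lemma 10.** *In a sound state, $L_U$ has exactly $|\mathcal I|$ eigenvalues below $\lambda/2$, and all of them are $O(\varepsilon\lambda)$. Moreover, $\|\Pi-Q_{\mathcal I}\|=O(\sqrt\varepsilon)$.*

*Proof.* By Lemma 6(2) there are at most $|\mathcal I|$ such eigenvalues. Let $f$ be the maximum of the certificates. For $i\in\mathcal I$ put $\psi_i=(1-2f)_+\mathbf 1_{S_i}$, which is supported on $U$. As $\mathbf 1_{S_i}-\psi_i=\min\{2f\mathbf 1_{S_i},1\}$, Lemma 8 gives $\|\mathbf 1_{S_i}-\psi_i\|_*^2\le8b_i$.

For $h=\sum_{i\in\mathcal I}\alpha_i\mathbf 1_{S_i}$ and $h'=\sum_{i\in\mathcal I}\alpha_i\psi_i$, it follows with (3) that

$$\|h-h'\|^2=O(\varepsilon)\|h\|^2,\qquad\mathcal E(h')=O(\varepsilon\lambda)\|h\|^2.$$

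By the min–max principle, $L_U$ has $|\mathcal I|$ eigenvalues that are $O(\varepsilon\lambda)$. Finally, $\|h-\Pi h\|\le\|h-h'\|+\sqrt{2\mathcal E(h')/\lambda}=O(\sqrt\varepsilon)\|h\|$. □

We compare $X$ with $Y\triangleq Q_{\mathcal I}\Gamma$. For $i\in\mathcal I$, this function takes a constant value $Y_i$ on $S_i$, and it vanishes on the other clusters. The vectors $Y_i\sim\mathcal N(0,I_q/s_i)$ are independent. Put

$$\Phi\triangleq\|X-Y\|^2+\mathcal E(X)/\mu .$$

**Lemma 11.** *Fix a sound state with $\mathcal I\ne\emptyset$. There is an event $\mathcal G$, determined by $\Gamma$, with $\Pr[\mathcal G]\ge1-k/(4rN)$ and $\mathbb E[\Phi\mathbf 1_{\mathcal G}]=O(q\varepsilon|\mathcal I|)$, on which:*

- *E1. $s_i|Y_i|^2\ge q\eta^2$ for all $i\in\mathcal I$, and $|\hat Y_i-\hat Y_j|>12\eta$ for all distinct $i,j\in\mathcal I$.*
- *E2. For every $v$, the set of nodes accepting $v$ contains more than $1/16$ of at most one cluster.*

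*Proof. Precision.* Except with probability $n^{-9}$, no coordinate of $\Gamma$ is truncated; we include this in $\mathcal G$. Lemmas 9 and 10 give $\|p(L_U)-\Pi\|\le\xi$. A rounding error in the Chebyshev recurrence grows by a factor at most $t+1$ in $t$ steps, and $|a_t|\le2$ because $|p|\le1$. Hence

$$\|X-\Pi\Gamma\|\le\xi\|\Gamma\|+O(T^3n\sqrt q\,\xi)\le n^{-20}.$$

The operator $\Pi-Q_{\mathcal I}$ has rank at most $2|\mathcal I|$. So Lemma 10 gives

$$\mathbb E\|\Pi\Gamma-Y\|^2=q\,\mathrm{tr}\big((\Pi-Q_{\mathcal I})^2\big)=O(q\varepsilon|\mathcal I|),\qquad\mathbb E\,\mathcal E(\Pi\Gamma)=q\,\mathrm{tr}(\Pi L\Pi)=O(q\varepsilon\lambda|\mathcal I|).$$

This proves the bound on $\Phi$.

*Property E1.* A uniform unit vector in $\mathbb R^q$ lies within distance $\delta$ of a fixed one with probability at most $\delta^{q-1}$. Indeed, the cap lies on the boundary of a convex body contained in a ball of radius $\delta$. Put

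$$\pi_0\triangleq(12\eta)^{q-1}=2^{-16r}N^{-2}.$$

The chi-squared tail bound gives $\Pr[s_i|Y_i|^2<q\eta^2]\le(e\eta^2)^{q/2}\le\pi_0$. So E1 fails with probability at most $k^2\pi_0$.

*Property E2.* Only clusters in $\mathcal I$ matter. Put $\chi_i=\mathbf 1_{S_i}/\sqrt{s_i}$ and $F_u=\Pi\mathbf 1_u/d_u$, so that $\langle F_u,h\rangle=(\Pi h)(u)$. By Lemma 10 and Markov's inequality, for every $h$ with $\|h\|=1$, all but an $O(\varepsilon)$ fraction of the nodes $u\in S_i$ satisfy

$$\big|\sqrt{s_i}\,\langle F_u,h\rangle-\langle\chi_i,h\rangle\big|\le1/10.\tag{8}$$

Fix distinct $i,j\in\mathcal I$, and weight each pair $(u,v)\in S_i\times S_j$ by $d_ud_v$. Call the pair *typical* if $v$ satisfies the version of (8) for $S_j$ with $h=\chi_j$ and $h=\chi_i$, and $u$ satisfies (8) with $h=\chi_i$ and $h=h_v\triangleq F_v/\|F_v\|$. The other pairs form a fraction $O(\varepsilon)\le1/512$.

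For a typical pair, $\sqrt{s_i}\|F_u\|$ and $\sqrt{s_j}\|F_v\|$ are at least $0.9$. Also $|\langle\chi_i,h_v\rangle|\le1/9$, so $\sqrt{s_i}|\langle F_u,h_v\rangle|\le1/9+1/10$. The cosine $t$ of the angle between $F_u$ and $F_v$ therefore satisfies $|t|\le1/4$.

The vectors $\Pi\Gamma(u)/\|F_u\|$ and $\Pi\Gamma(v)/\|F_v\|$ are standard Gaussians with correlation $t$ in every coordinate. Their joint density is at most $\big(\frac{1+|t|}{1-|t|}\big)^{q/2}\le2^q$ times that of two independent $\mathcal N(0,(1+|t|)I_q)$ vectors. So their directions are within distance $5\eta$ with probability at most $2^q(5\eta)^{q-1}\le2\pi_0$. Moreover, as $\|F_u\|,\|F_v\|\ge0.9/n$, each of $|\Pi\Gamma(u)|$ and $|\Pi\Gamma(v)|$ is below $n^{-12}$ with probability at most $n^{-11}$.

By Markov's inequality, except with probability $1024(\pi_0+n^{-11})$, the typical pairs for which one of these events occurs form at most $1/512$ of all pairs. Every other typical pair has $|\hat X(u)-\hat X(v)|>4\eta$, by the precision bound. But two nodes that accept the same node have directions within $4\eta$. If the nodes accepting one node contained more than $1/16$ of both $S_i$ and $S_j$, more than $1/256$ of the pairs would be this close, which is a contradiction.

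The total failure probability is at most $513k^2\pi_0+513n^{-9}\le k/(4rN)$. □

### 3.3 Analysis of the Certification Phase

We need the following bound for Nesterov's method with inexact gradients. It follows from Proposition 4 of Schmidt et al. [16], with no proximal term, by $(x+y)^2\le2x^2+2y^2$.

**Lemma 12 ([16]).** *Let $J$ be $(\mu/2)$-strongly convex with $3$-Lipschitz gradient. Let $y_0=x_0$, $x_t=y_{t-1}-\frac13(\nabla J(y_{t-1})+e_t)$ and $y_t=x_t+\beta(x_t-x_{t-1})$. Then*

$$J(x_t)-\min J\le4(1-\theta)^t\big(J(x_0)-\min J\big)+\frac{8t^2}{\mu}\max_{i\le t}\|e_i\|^2 .$$

In Algorithm 3, rounding contributes at most $2n\xi$ to $\|e_t\|$. If we regard $\mu\psi(y_{t-1})$ as a further error in the gradient of $\frac12\|f\|_*^2$, the lemma shows that all values stay below $\mathrm{poly}(n)$, for every candidate.

The equation in Algorithm 3 comes from a non-convex energy. However, this energy is strongly convex near the indicator of a cluster, and this is enough for acceleration.

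**Lemma 13.** *Let $B\setminus S_j$ be thin, let $\tau$ be supported on $B$, and suppose that*

$$\Delta\triangleq D_j(\tau)+\mu\,\mathrm{vol}(B\setminus S_j)\le c\mu s_j .$$

1. *There is a function $f^*:V\to[0,1]$ supported on $B$, with $D_j(f^*)=O(\Delta)$, that passes (T2) and passes (T1) even with $\zeta=0$.*
2. *If $B$ is a candidate, the function $f$ computed by Algorithm 3 passes both tests and is a certificate for $S_j$.*

*Proof.* We work in the space of functions supported on $B$. Let $\Psi(x)=\int_0^x(t-\sigma(t))\,dt$. Then $0\le\Psi(x)\le\frac12\min\{x^2,(x-1)^2\}$. With $\varrho=\sqrt{s_j}/64$, define

$$J(f)=\tfrac12\mathcal E(f)+\mu\sum_ud_u\Psi(f(u)),\qquad\tilde J(f)=J(f)+2\mu\big(\|f-\tau\|-\varrho\big)_+^2 .$$

We have $\nabla J(f)=(L_B+\mu)f-\mu\sigma(f)$. Almost everywhere, the Hessian of $J$ is $L_B+\mu-2\mu\mathbf 1_W$, where $W=\{u:1/4<f(u)<3/4\}\subseteq B$.

If $\|f-\tau\|\le2\varrho$, then $\|f-\mathbf 1_{S_j}\|\le\sqrt{s_j}/16$. So $W$ is thin, and the Hessian of $J$ is at least $\mu/2$ by Lemma 6(1). If $\|f-\tau\|>2\varrho$, the Hessian of $J$ is at least $-\mu$ and that of the added term is at least $2\mu$. The added term is convex, with Hessian at most $4\mu$. Hence $\tilde J$ is $(\mu/2)$-strongly convex with $3$-Lipschitz gradient.

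Any nonnegative $(\mu/2)$-strongly convex function $J'$ satisfies

$$\|f-\tau\|^2\le16\max\{J'(f),J'(\tau)\}/\mu,\tag{9}$$

as one sees by evaluating it at $(f+\tau)/2$.

*Part 1.* Let $f^*$ minimise $\tilde J$. Then $\tilde J(f^*)\le\tilde J(\tau)\le\Delta/2$. So $\mathcal E(f^*)\le\Delta$ and $\|f^*-\tau\|^2\le8\Delta/\mu<\varrho^2$. This gives $D_j(f^*)=O(\Delta)$, and also $(L+\mu)f^*=\mu\sigma(f^*)$ on $B$.

At a positive maximum of $f^*$ we have $Lf^*\ge0$, and so $f^*\le\sigma(f^*)\le1$. In the same way $f^*\ge0$. Thus (T1) holds with $\zeta=0$. For $g=(f^*-1/2)_+$ we have

$$\mathcal E(g)\le\mathcal E(f^*)=O(c\mu s_j),\qquad\|g\|\ge\sqrt{s_j}/2-\|f^*-\mathbf 1_{S_j}\|\ge\sqrt{s_j}/4,$$

so (T2) holds.

*Part 2.* Line 1 runs the method of Lemma 12 on $J_0(f)=\frac12\mathcal E(f)+\frac\mu2\|f-\mathbf 1_B\|^2$. As $J_0(\tau)\le\Delta$, its output $x^\circ$ has $J_0(x^\circ)\le2c\mu s_j$. By (9), $\|x^\circ-\tau\|<\varrho$. Therefore $\tilde J(x^\circ)=J(x^\circ)\le J_0(x^\circ)\le2c\mu s_j$.

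In Line 2, suppose that $y_0,\dots,y_{t-1}$ are within distance $\varrho$ of $\tau$. The gradients of $J$ and $\tilde J$ agree at these points, so Lemma 12 gives $\tilde J(x_i)\le9c\mu s_j$ for $i\le t$. By (9), $\|x_i-\tau\|\le12\sqrt{cs_j}$, and hence $\|y_t-\tau\|\le36\sqrt{cs_j}<\varrho$. By induction, Lemma 12 applies to $\tilde J$ for all $T$ steps. Strong convexity then gives $\max_u|f(u)-f^*(u)|\le\zeta/3$.

The map $f\mapsto(L+\mu)f-\mu\sigma(f)$ is $3$-Lipschitz in the maximum norm, so $f$ passes (T1). Since $D_j(f)=O(c\mu s_j)$, it passes (T2) as in part 1, and $\mathrm{vol}(S_j\setminus Z(f))\le4D_j(f)/\mu\le s_j/16$. Finally, $H(f)\setminus S_j\subseteq B\setminus S_j$ is thin. □

### 3.4 Analysis of the Election Phase

A token travels only through nodes that accept it, and only for $T$ steps. The next lemma provides the short paths it needs.

**Lemma 14.** *Let $\tau$ be supported on $K\subseteq S_j$, with $D_j(\tau)\le c\mu s_j$. There is a function $\tau'$ with support $K'\subseteq K$ such that $D_j(\tau')\le8D_j(\tau)$, and any two nodes of $K'$ are at distance $O(\log(2s_j)/\sqrt\lambda)$ in $G[K]$.*

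*Proof.* We have $s_j/4\le\|\tau\|^2\le4s_j$, so the least eigenvalue of $L_K$ is at most $\lambda/100$. All others are at least $\lambda/2$ by Lemma 6(2). Let $\varphi$ be the projection of $\tau$ onto the first eigenvector. Then $\mathcal E(\varphi)\le\mathcal E(\tau)$ and $\|\tau-\varphi\|^2\le2\mathcal E(\tau)/\lambda$, so $D_j(\varphi)\le2D_j(\tau)$.

Put $\tau'=(2\varphi-1)_+$. The map $x\mapsto(2x-1)_+$ is $2$-Lipschitz and fixes $0$ and $1$, so $D_j(\tau')\le8D_j(\tau)$.

Take $p$ from Lemma 9 with accuracy $1/(20s_j)$. For $u,v\in K'$ we have $\varphi(u),\varphi(v)>1/2$, and thus

$$\langle\mathbf 1_u,p(L_K)\mathbf 1_v\rangle\ge\frac{d_ud_v\varphi(u)\varphi(v)}{\|\varphi\|^2}-\frac{\sqrt{d_ud_v}}{20s_j}\ge\frac{d_ud_v}{16s_j}-\frac{\sqrt{d_ud_v}}{20s_j}>0 .$$

So $G[K]$ contains a path from $u$ to $v$ of length at most $\deg p$. □

**Lemma 15.** *Consider an iteration that starts in a sound state with $\mathcal I\neq\emptyset$. On the event $\mathcal G$ it ends in a sound state, whose index set $\mathcal I'$ satisfies*

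$$\mathbb E\big[|\mathcal I'|\,\mathbf 1_{\mathcal G}\big]\le\tfrac12N^{-1/(2r)}|\mathcal I| .$$

*Proof.* Fix $\Gamma$ such that $\mathcal G$ holds. All nodes of a candidate accept its root. So by E2 and Lemma 6(3), every computed function that passes both tests is a certificate. This proves soundness.

For $j\in\mathcal I$ define

$$K_j\triangleq\{u\in S_j:|X(u)-Y_j|\le\eta|Y_j|/3\},\qquad R_j\triangleq\{u\in V:|X(u)-Y_j|\le3\eta|Y_j|\}.$$

Both sets lie in $U$, since $X=0$ outside $U$. The triangle inequality and $\eta\le1/24$ give:

- (a) any two nodes of $K_j$ accept each other;
- (b) a node that accepts, or is accepted by, a node of $K_j$ lies in $R_j$.

Nodes $u\in R_j$ have $|\hat X(u)-\hat Y_j|\le6\eta$. So the sets $R_j$ are disjoint by E1.

We claim that every $u\in R_j\setminus K_j$ has $|X(u)-Y(u)|\ge\eta|Y_j|/3$. This is clear if $u\in S_j$ or $Y(u)=0$. Otherwise $u\in S_i$ for another $i\in\mathcal I$. Then $|\hat X(u)-\hat Y_i|>6\eta$, and so $|X(u)-Y_i|\ge3\eta|X(u)|\ge\eta|Y_j|$.

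Let $\Phi_j$ be the part of $\Phi$ contributed by the nodes of $S_j\cup R_j$ and the edges inside $S_j$. Then $\sum_j\Phi_j\le2\Phi$. Put

$$\delta_j\triangleq\varepsilon+\frac{\Phi_j}{q\eta^4},\qquad\tau\triangleq\Big(1-\frac{3|X-Y_j|}{\eta|Y_j|}\Big)_+\mathbf 1_{S_j}.$$

The function $\tau$ is supported on $K_j$. By E1, $\Phi_j/(\eta|Y_j|)^2\le(\delta_j-\varepsilon)s_j$. Hence

$$\mathrm{vol}(R_j\setminus K_j)\le9\delta_js_j,\qquad D_j(\tau)\le|\partial S_j|+\frac{9\mu\Phi_j}{\eta^2|Y_j|^2}\le9\delta_j\mu s_j .$$

We show that $j\in\mathcal I'$ with probability $O(\delta_j)$ over the ranks. We may assume $\delta_j\le c/100$, as otherwise the probability is at most $100\delta_j/c$; the constant here may depend on $c$.

Lemma 14 gives $\tau'$ and $K'\subseteq K_j$ with $\mathrm{vol}(S_j\setminus K')\le D_j(\tau')/\mu\le72\delta_js_j$. Thus $\mathrm{vol}(R_j\setminus K')\le81\delta_js_j$. Except with probability $n^{-6}\le\delta_j$, all the integers drawn are distinct. Given this, the node $v^*$ of least rank in $R_j$ is distributed proportionally to degree. So $v^*\in K'$ with probability $1-O(\delta_j)$.

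Suppose that $v^*\in K'$. By (a) and (b), a node of $K_j$ that receives the token of $v^*$ adopts it and never gives it up, and $v^*$ keeps it too. By Lemma 14, the candidate $B$ rooted at $v^*$ contains $K'$. By (b) we have $B\subseteq R_j$, and by E2 the set $B\setminus S_j$ is thin. Lemma 13 applies to $B$ and $\tau'$ with $\Delta\le81\delta_j\mu s_j$. So $S_j$ obtains a certificate.

Summing over $j$ and taking the expectation over $\Gamma$, Lemma 11 gives

$$\mathbb E\big[|\mathcal I'|\mathbf 1_{\mathcal G}\big]=O\Big(\frac{\varepsilon}{c\,\eta^4}\Big)|\mathcal I|=O\Big(\frac1{cC}\Big)N^{-1/(2r)}|\mathcal I| .$$

The lemma follows for $C$ large enough. □

### 3.5 Analysis of the Expansion Phase

Assume now that the state is sound and $\mathcal I=\emptyset$. Let $Z_j$ be the claimed set of $S_j$, and let $\ell_j$ be its label. The labels are distinct because the sets $Z_j$ are disjoint. The set $U$ is thin, so Lemma 6(1) gives

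$$M=L+\mu-\mu\mathbf 1_U\succeq\tfrac34(L+\mu).\tag{10}$$

The function $h_j\triangleq\mu M^{-1}\mathbf 1_{Z_j}$ is the unique minimiser of

$$\mathcal J_j(h)\triangleq\mathcal E(h)+\mu\|(h-\mathbf 1_{Z_j})\mathbf 1_Z\|^2 .$$

It is nonnegative, since $\mathcal J_j(|h|)\le\mathcal J_j(h)$. Also $\sum_jh_j=1$, since $M\mathbf 1_V=\mu\mathbf 1_Z$. So the solution

$$x^*\triangleq M^{-1}w=\sum_jh_j\,\mathrm{Enc}(\ell_j)$$

is at every node a convex combination of codewords. We first show that quantisation does not slow the solver down.

**Lemma 16.** *In Algorithm 4, all values are at most $\mathrm{poly}(n)$, and $\|y_T-x^*\|\le n^{-2}$.*

*Proof.* Put $e_t=y_t-\tilde y_t$ for $0\le t<T$. Continue the recursion for $t\ge T$ with $e_t=0$. Subtract $x^*$ from all $x_t$ and $y_t$, keeping their names. Then $x_0=y_0=-x^*$ and

$$x_{t+1}=(I-M/3)y_t+(M/3)e_t .$$

Fix a coordinate and an eigenvector of $M/3$. Its eigenvalue $a$ lies in $[\theta^2,1]$ by (10). Let $\mathsf y(z)$ and $\mathsf e(z)$ be the generating functions of the corresponding components of $(y_t)$ and $(e_t)$. The recursion gives

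$$P(z)\,\mathsf y(z)=(1-\beta z)\,\mathsf y(0)+az(1+\beta-\beta z)\,\mathsf e(z),\tag{11}$$

where $P(z)=1-2\kappa z+\beta(1-a)z^2$ and $\kappa=(1-a)/(1+\theta)$.

As $a\ge\theta^2$, we have $\kappa^2\le\beta(1-a)$. So $P(z)=(1-\alpha z)(1-\bar\alpha z)$ with $\mathrm{Re}\,\alpha=\kappa$ and $|\alpha|^2=\beta(1-a)$. Let $|z|\le R$. Since $\beta R^2\le1$, both factors have modulus at least $1-\sqrt{1-a}\ge a/2$.

The mean of the two factors is $1-\kappa z$, so one of them has modulus at least $|1-\kappa z|$. From $\kappa\theta\le1-\kappa$ we get $|1-\kappa z|\ge1-\kappa R\ge(1-\kappa)/2$. Therefore $|1-z|\le|1-\kappa z|+(1-\kappa)R\le4|1-\kappa z|$, and

$$|P(z)|\ge\max\{a^2/4,\ a|1-z|/8\}.$$

We also have $|1-\beta z|\le3$ and $|z(1+\beta-\beta z)|\le4$. So $\mathsf y$ is analytic on $|z|\le R$, and there (11) gives

$$|(1-z)\mathsf y(z)|\le32|\mathsf e(z)|+24\theta^{-2}|\mathsf y(0)|,\qquad|\mathsf y(z)|\le16\theta^{-4}\big(|\mathsf e(z)|+|\mathsf y(0)|\big).$$

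The factor $32$ does not depend on $\lambda$, and this is why constant relative precision is enough.

For a sequence $(u_t)$ write $[u]\triangleq(\sum_{t\ge0}R^{2t}\|u_t\|^2)^{1/2}$. Let $v_0=0$ and $v_t=y_t-y_{t-1}$ for $t\ge1$. Parseval's identity on $|z|=R$, summed over all components, gives

$$[v]\le32[e]+24\theta^{-2}\|x^*\|,\qquad[y]\le16\theta^{-4}\big([e]+\|x^*\|\big).$$

We have $e_0=0$, and for $1\le t<T$ the vector $e_t$ is the error made in quantising $v_t+e_{t-1}$. By (2),

$$[e]\le\frac{[v]+2[e]}{100}+n\sqrt T\le\tfrac12[e]+\theta^{-2}\|x^*\|+n\sqrt T .$$

Here $[e]$ is finite, $\|x^*\|\le n\sqrt b$ and $\theta^{-2}\le48n^3$. So $[e]$ and $[y]$ are at most $n^{12}$, and the final error is at most $n^{12}R^{-T}\le n^{-2}$. □

**Lemma 17.** *After Algorithm 4, $\mathrm{vol}(A_j\triangle S_j)=O(b_j/\lambda)$ for every $j$.*

*Proof.* The claimed nodes of $A_j\triangle S_j$ form the set $Z\cap(Z_j\triangle S_j)$, whose volume is at most $16b_j/\mu$ by Lemma 8. This also shows that $\mathcal J_j(\mathbf 1_{S_j})\le17b_j$. For $g=\mathbf 1_{S_j}-h_j$, inequality (10) gives

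$$\tfrac34\mu\|g\|^2\le\langle g,Mg\rangle=\mathcal J_j(\mathbf 1_{S_j})-\mathcal J_j(h_j)\le17b_j .$$

In each coordinate, all codewords deviate from $\mathrm{Enc}(\ell_j)$ in the same direction. So the $\ell_1$-distance from $x^*(u)$ to $\mathrm{Enc}(\ell_j)$ lies between $(1-h_j(u))b/4$ and $(1-h_j(u))b$. By Lemma 16, replacing $x^*$ with $y_T$ changes it by at most $b/110$.

Thus an unclaimed node $u$ takes the label $\ell_j$ if $h_j(u)\ge10/11$, and does not if $h_j(u)\le1/2$. Every unclaimed node of $A_j\triangle S_j$ therefore has $|g(u)|\ge1/11$. These nodes have volume at most $121\|g\|^2=O(b_j/\lambda)$. □

### 3.6 Proof of the Main Result

*Proof (of Theorem 1).*

**Number of Rounds.** Filtering and Election take $O(T)$ steps, in each of which a node broadcasts $O(q)=O(r)$ words. Certification takes $O(T)$ steps of $O(1)$ words. Indeed, $\mathcal E(g)=\sum_{u\in B}d_ug(u)Lg(u)$ and $\|g\|^2$ are sums of locally known terms. The label is sampled by passing up the tree the claimed volume of each subtree and one sample from it. Expansion takes $T$ rounds. Over $2r$ iterations, the total is $O(r^2T)$ rounds with messages of $O(\log n)$ bits.

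**Clustering Guarantee.** The initial state is sound. Once $\mathcal I=\emptyset$, the set $U$ is thin, and by Lemma 6(3) nothing more is claimed. The probability that $\mathcal G$ fails in some earlier iteration is at most $2r\cdot k/(4rN)=k/(2N)$.

By Lemma 15 and Markov's inequality, the probability that $\mathcal G$ never fails but $\mathcal I\neq\emptyset$ at the end is at most

$$k\big(\tfrac12N^{-1/(2r)}\big)^{2r}\le\frac{k}{4N}.$$

In the remaining case, Lemma 17 bounds $\mathrm{vol}(A_j\triangle S_j)$ by $O(|\partial S_j|/\lambda)+O(n^{-5})$. Volumes are integers, so (1) follows.

**Communication Cost.** Every edge carries $O(1)$ words per round, for a total of $O(mr^2T)$. □

*Proof (of Corollary 2).* Put $\lambda=\min\{1,\lambda_{k+1}\}$, $\varepsilon_0=2/\Upsilon$, $N=20k$ and $r=\lceil2/\gamma\rceil$. Let $p=C_1\ln n/(\lambda d)$ for a large constant $C_1$. If $p\ge1$, apply Theorem 1 to $G$. Otherwise let $G'$ contain each edge independently with probability $p$. To construct it, each endpoint marks the edge with probability $1-\sqrt{1-p}$ and informs the other.

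By Chernoff bounds, with probability $1-O(1/n)$ all degrees of $G'$ lie in $[pd/2,2pd]$ and

$$|\partial_{G'}S_j|\le2p|\partial S_j|+9\ln n\qquad\text{for all }j.$$

Next we use the matrix Chernoff bound [20]: a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\delta$, with expectation $I$, is at least $I/2$ except with probability $ne^{-1/(8\delta)}$. Let $\Lambda,\Lambda'$ be the combinatorial Laplacians of $G,G'$, and let $\Sigma=\Lambda+\frac{\lambda d}2I$. Apply the bound to

$$\Sigma^{-1/2}\big(\Lambda'/p+\tfrac{\lambda d}2I\big)\Sigma^{-1/2},$$

splitting the deterministic term into small pieces, so that $\delta=4/(C_1\ln n)$. With probability $1-O(1/n)$ we obtain $\Lambda'/p\succeq\Lambda/2-\frac{\lambda d}4I$. Hence $\lambda_{k+1}(G')\ge\lambda/8$.

If $\partial S_j\ne\emptyset$, then $1\le\varepsilon_0d|S_j|$. Also $|S_j|\ge d/2$, because $\phi(S_j)\le1/2$. So $1/|S_j|\le\sqrt{2\varepsilon_0}$, and

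$$\phi_{G'}(S_j)\le4\phi(S_j)+\frac{18\lambda}{C_1|S_j|}=O(\sqrt{\varepsilon_0}\,\lambda).$$

If $\partial S_j=\emptyset$, then $\phi_{G'}(S_j)=0$. Since $N^{1/r}\le20k^{\gamma/2}$, Theorem 1 applies to $G'$ with parameter $\lambda/8$ when $C'$ is large. It gives

$$|A_j\triangle S_j|=O\Big(\frac{|\partial_{G'}S_j|}{\lambda pd}\Big)=O(|S_j|/\Upsilon)+O(1/C_1).$$

The last term is below $1/2$ and can be dropped, since the left side is an integer. The graph used has $O(n\min\{d,\log n/\lambda\})$ edges, which gives the message complexity. The failure probability is at most $1/20+O(1/n)$. □

In [11], the label of $S_j$ is the identifier of a node of $S_j$. Our labels are sampled from $Z_j\subseteq A_j$, so they all have this property except with probability $O(k/\Upsilon)$. This is $o(1)$ under the assumption of [11].

## 4 A Deterministic Algorithm

In this section we set $\zeta=0$, so that $b_j=|\partial S_j|$. Call $f$ *admissible* if it is a subsolution, it passes (T2), and $L_{\mathrm{supp}(f)}$ has at most one eigenvalue below $\lambda/2$. This depends only on $f$ and on the edges incident to its support. The *width* of $f$ is the largest distance in $G$ between two nodes of its support.

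**Lemma 18.**

1. *Every admissible function is a certificate.*
2. *Two admissible functions $f,f'$ certify the same cluster if and only if $Z(f)\cap Z(f')\ne\emptyset$.*
3. *Every $S_j$ has an admissible certificate $f_j$ of width $O(\log(2s_j)/\sqrt\lambda)$ with $\mathrm{vol}(S_j\setminus Z(f_j))=O(|\partial S_j|/\lambda)$.*

*Proof.* For part 1, $Z(f)$ contains $15/16$ of some cluster by Lemma 6(3). If $H(f)$ contains more than $1/16$ of $S_i$, then $g=f\mathbf 1_{S_i}$ has $\|g\|^2\ge s_i/256$. By (6),

$$\mathcal E(g)\le\mu\|g\|^2+|\partial S_i|<\lambda\|g\|^2/4 .$$

By (3), two such clusters would give $L_{\mathrm{supp}(f)}$ two eigenvalues below $\lambda/2$.

For part 2, the sets of two certificates for the same cluster clearly intersect. Suppose that $f,f'$ certify different clusters. Then $W=H(f)\cap H(f')$ is thin. Let $g=(f+f'-1)_+$. The function $\sigma$ is $2$-Lipschitz and satisfies $\sigma(1-x)=1-\sigma(x)$. So wherever $g>0$,

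$$(L+\mu)g\le\mu\big(\sigma(f)+\sigma(f')-1\big)\le2\mu g\mathbf 1_W .$$

Hence $\|g\|_*^2\le2\mu\|g\mathbf 1_W\|^2\le\|g\|_*^2/2$. So $f+f'\le1$, and $Z(f)$ and $Z(f')$ are disjoint.

For part 3, apply Lemma 14 to $\tau=\mathbf 1_{S_j}$, for which $D_j(\tau)=|\partial S_j|$. Then apply Lemma 13(1) to $B=K'$ and $\tau'$. The resulting $f_j$ has the required width and $D_j(f_j)=O(|\partial S_j|)$. Its support lies in $S_j$, so the eigenvalue condition follows from Lemma 6(2). □

*Proof (of Theorem 3).* All nodes keep forwarding what they know about $G$. In round $2t+2$, a node $u$ knows all edges incident to nodes within distance $2t$. If $u$ has no label yet, it looks for an admissible $f$ of width at most $t$ with $u\in Z(f)$. This is a decidable question about finitely many polynomial inequalities.

If there is such an $f$, node $u$ considers the admissible $f'$ of least width with $Z(f')\cap Z(f)\ne\emptyset$. Their supports lie within distance $2t$ of $u$. It outputs the least identifier in any of these sets $Z(f')$.

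By Lemma 18(2), the output depends only on the cluster $S_j$ that $f$ certifies, and different clusters give different outputs $\ell_j$. At all times, $A_j$ is contained in a union of finitely many sets $Z(f)$ of certificates for $S_j$. So $\mathrm{vol}(A_j\setminus S_j)\le8|\partial S_j|/\mu$ by Lemma 8. Once $t$ reaches the width of $f_j$, we have $Z(f_j)\subseteq A_j$, and Lemma 18(3) completes the proof. □

## 5 Lower Bounds

For every $h=6\cdot2^i$ there is a $3$-regular bipartite graph on $h$ nodes with $\lambda_2=\Omega(1)$ [12]. We call it the *expander of size $h$*. Being connected, regular and bipartite, it has no bridge.

*Proof (of Theorem 4).*

**Number of Rounds.** A *diamond* is a $4$-cycle with one chord. Take the expander $G_0$ of size $h$, and replace each edge with a chain of $\ell$ diamonds, linked by edges at their nodes of degree two. This gives a $3$-regular graph $G_1$ with $s$ nodes.

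Let $G$ consist of $k$ copies $S_1,\dots,S_k$ of $G_1$, and write $v_i$ for the copy of $v$ in $S_i$. For one fixed chord $\{x,y\}$, replace each edge $\{x_i,y_i\}$ with $\{x_i,y_{i+1}\}$, with indices modulo $k$. Then $G$ is connected and bridgeless, and $|\partial S_i|=2$. Every $k$-partition has a part with at most $s$ nodes and at least two boundary edges. So the $S_i$ are optimal and $\rho(k)=2/(3s)$.

Consider a function $f$ on one copy, and let $\bar f$ be its mean over the nodes of $G_0$. In the next two bounds, $\mathcal E$ counts only the non-chord edges of that copy. The expansion of $G_0$ and the Cauchy–Schwarz inequality along the chains give

$$\sum_{v\in G_0}(f(v)-\bar f)^2=O(\ell)\,\mathcal E(f).$$

Comparing every other node with an end of its chain gives $\sum_{v\in G_1}(f(v)-\bar f)^2=O(\ell^2)\,\mathcal E(f)$. Hence $\lambda_{k+1}=\Omega(\ell^{-2})$. Conversely, on an unmodified chain, the distance to the nearer end has Rayleigh quotient $O(\ell^{-2})$. Taking $k+1$ such chains gives $\lambda_{k+1}=O(\ell^{-2})$.

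Suppose that an algorithm runs for $t\le\frac12\ell\log_2h$ rounds. Assign the identifiers by a uniformly random permutation, and choose nodes $u,v$ of $G_1$ independently and uniformly. A ball of radius $2t+2$ in $G_1$ has $O(\ell2^{t/\ell})=O(\ell\sqrt h)$ nodes. So $\mathrm{dist}_{G_1}(u,v)>2t+2$ with probability at least $0.9$.

For such a pair, the balls of radius $t+1$ around $v_1$ and $v_2$ in $G$ are both disjoint from the one around $u_1$. They are isomorphic, because the cyclic shift is an automorphism of $G$. So the labels of $(u_1,v_1)$ and of $(u_1,v_2)$ have the same joint distribution, also given any shared randomness. Therefore

$$\Pr[u_1,v_1\text{ get equal labels}]\le\Pr[u_1,v_2\text{ get equal labels}]+0.1 .$$

For a correct algorithm, the left side is at least $0.9^3>0.7$ and the right side is at most $1-0.9^3+0.1<0.4$. This is a contradiction.

**Clustering Guarantee.** Take two expanders $S,S'$ of size $s$ and an expander $W$ of size $w\le s$. Join $W$ to each of $S$ and $S'$ by one edge. These are the only bridges, and every other cut has conductance at least $4/\mathrm{vol}(V)>1/\mathrm{vol}(S)$ on its smaller side. So $(S,W\cup S')$ and $(S\cup W,S')$ are both optimal, and each of their clusters has one boundary edge.

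Let $f$ have mean zero on $S$ and on $S'$. Then $\sum_{v\in S\cup S'}f(v)^2=O(\mathcal E(f))$. Crossing a bridge gives a node $v\in W$ with $f(v)^2=O(\mathcal E(f))$. The expansion of $W$ then gives $\sum_{v\in W}f(v)^2=O(w)\,\mathcal E(f)$. Hence $\lambda_3=\Omega(1/w)$ and $\Upsilon=\Omega(s/w)$.

Suppose that a labelling errs on fewer than $w/4$ nodes for each cluster of both partitions. Consider the majority label of $S$. By the first partition, fewer than $w/4$ nodes of $W$ hold it. By the second, more than $3w/4$ do, which is impossible. So some optimal cluster $S_j$ has error at least

$$w/4=\Omega(|\partial S_j|/\lambda_3)=\Omega(\mathrm{vol}(S_j)/\Upsilon).\qquad\square$$

## References

1. Becchetti, L., Clementi, A.E.F., Natale, E., Pasquale, F., Trevisan, L.: Find your place: simple distributed algorithms for community detection. SIAM J. Comput. **49**(4), 821–864 (2020)
2. Becchetti, L., Cruciani, E., Pasquale, F., Rizzo, S.: Step-by-step community detection in volume-regular graphs. Theoret. Comput. Sci. **847**, 49–67 (2020)
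3. Bertozzi, A.L., Flenner, A.: Diffuse interface models on graphs for classification of high dimensional data. Multiscale Model. Simul. **10**(3), 1090–1118 (2012)
4. Chang, Y., Saranurak, T.: Improved distributed expander decomposition and nearly optimal triangle enumeration. In: PODC 2019, pp. 66–73 (2019)
5. Chung, F.R.K.: Spectral Graph Theory. American Mathematical Society (1997)
6. Gluch, G., Kapralov, M., Lattanzi, S., Mousavifar, A., Sohler, C.: Spectral clustering oracles in sublinear time. In: SODA 2021 (2021)
7. Kapralov, M., Kochetkova, E.: Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239 (2026)
8. Kapralov, M., Kochetkova, E., Wrzos-Kaminska, W.: Spectral clustering in birthday paradox time. arXiv:2601.05883 (2026)
9. Lin, C.-Y., Kostina, V., Hassibi, B.: Differentially quantized gradient methods. arXiv:2002.02508 (2020)
10. Macgregor, P., Sun, H.: A tighter analysis of spectral clustering, and beyond. In: ICML 2022 (2022)
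11. Manghiuc, B.-A.: Distributed detection of clusters of arbitrary size. In: SIROCCO 2021. LNCS, vol. 12810, pp. 370–387 (2021)
12. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families I: bipartite Ramanujan graphs of all degrees. Ann. Math. **182**(1), 307–325 (2015)
13. Maus, Y., de Vos, T.: Brief announcement: distributed sparsest cut via eigenvalue estimation. In: DISC 2025. LIPIcs, vol. 356, article 60 (2025)
14. Peng, R., Sun, H., Zanetti, L.: Partitioning well-clustered graphs: spectral clustering works! SIAM J. Comput. **46**(2), 710–743 (2017)
15. Pu, Y., Zeilinger, M.N., Jones, C.N.: Quantization design for distributed optimization. arXiv:1504.02317 (2015)
16. Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. In: NeurIPS 2011; arXiv:1109.2415 (2011)
17. Sinop, A.K.: How to round subspaces: a new spectral clustering algorithm. In: SODA 2016 (2016)
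18. Sun, H., Zanetti, L.: Distributed graph clustering and sparsification. ACM Trans. Parallel Comput. **6**(3), 17:1–17:23 (2019)
19. Tremblay, N., Puy, G., Gribonval, R., Vandergheynst, P.: Compressive spectral clustering. In: ICML 2016 (2016)
20. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**(4), 389–434 (2012)
21. Zhu, X., Ghahramani, Z., Lafferty, J.: Semi-supervised learning using Gaussian fields and harmonic functions. In: ICML 2003 (2003)
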